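# Feedback-Based Optimization without Exploration: Optimal Concurrent Learning in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a feedback-based gradient method with intermittent measurements, in which the costs of $M$ users are learned from noisy evaluations taken at the iterates. The method never explores. Such rules can stall at a wrong point, and existing guarantees rely on dither, optimism, or an exciting disturbance. We prove that coupling through the plant can remove this obstruction. We consider quadratic user costs with unknown slopes and offsets, a constant disturbance, and a plant that spreads the effect of each user over the network. After $n$ rounds of evaluations, the squared error per user is $O(n^{-1/2})$, with a constant independent of $M$. For large $M$, this holds with probability $1-\exp(-M^\gamma)$ simultaneously for all $n\le\exp(\exp(M^\gamma))$, where $\gamma>0$ is absolute. No algorithm has a better order of regret, whether or not it explores. For Gaussian plant matrices, learning is complete in the large-network limit if the number of outputs is proportional to $M$, and incomplete if it is $o(M)$.

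## I. Introduction

We study a plant shared by $M$ users, with one controllable input per user and output $\mathbf y=\mathbf G\mathbf x+\mathbf w\in\mathbb R^\ell$. The matrix $\mathbf G$ is known and the disturbance $\mathbf w$ is not. The task is to drive the inputs to¹

$$\mathbf x_*=\arg\min_{\mathbf x\in\mathbb R^M} f(\mathbf x),\qquad f(\mathbf x):=\frac\beta2\|\mathbf G\mathbf x+\mathbf w-\mathbf y_{\rm ref}\|^2+\sum_{m=1}^M u_m(x_m),\tag{1}$$

where $\beta>0$ and the dissatisfaction $u_m$ of user $m$ is unknown. Ospina, Bastianello, and Dall'Anese [1] proposed to learn each $u_m$ by Gaussian process (GP) regression, from occasional noisy evaluations, while running

$$\mathbf x_t=\mathbf x_{t-1}-v_{t-1}\alpha\big(\beta\mathbf G^\top(\mathbf y_{t-1}-\mathbf y_{\rm ref})+\nabla\hat U(\mathbf x_{t-1})\big).\tag{2}$$

Here $\hat U$ is the sum of the current posterior means, and $v_t\in\{0,1\}$ records whether the measurement $\mathbf y_t$ arrived. Equation (2) is the unconstrained form of their method, for the cost of their demand response example. Their bounds on $\|\mathbf x_t-\mathbf x_*\|$ are expressed in terms of the error in the learned gradient. They leave open whether this error decays.

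There is a good reason to doubt that it does. Once the iterates settle, further evaluations reveal the value of $u_m$ at one point and nothing about its slope. The loop can then rest indefinitely at the minimizer of a wrong model. This is the *incomplete learning* of certainty-equivalence control [2].

We show that a large network can escape it. When one user's model is revised, the plant passes the revision on to the inputs of the others. This moves their evaluation points and makes them learn in turn. The effect sustains itself and supplies the optimal order of excitation. To isolate it, we remove all outside excitation: $\mathbf w$ and $\mathbf y_{\rm ref}$ are constant, and the output measurements are noiseless.

***Prior works.*** Guarantees for concurrent learning of user costs use upper confidence bounds [3], assume regressors with nonsingular covariance in order to obtain a learning rate [4], or keep the gradient error as a term in the bound [1], [5]. Feedback optimization with a learned plant sensitivity injects noise [6].

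Incomplete learning goes back to Lai and Robbins [2]. It has since been studied in extremum control [7], pricing [8], certainty-equivalence control [9], and structured bandits [10]. Known ways for a greedy rule to succeed include drifting parameters [9], self-identifiable models [10], diverse covariates [11], and many near-optimal arms [12]. None of these is present here. In [13] a large population provides free exploration, but its members explore deliberately. We are not aware of an earlier result in which coupling through a plant turns learners that stall in isolation into a rate-optimal algorithm.

Our proof uses the classical fact that a multiplicative random recursion can decay almost surely while its moments grow [14]. A related collective effect of coupling appears in the wealth model of [15]. Our regret lower bound follows the reasoning of [16], [17].

***Contributions.*** *C1)* We prove that (2) attains a squared error of order $n^{-1/2}$ per user. The bound holds in expectation up to a term $e^{-M^\gamma}$, and in high probability over a doubly exponential horizon. *C2)* We show that the resulting regret has optimal order, and that the same algorithm stalls under weak coupling. *C3)* For Gaussian plant matrices, we determine how the number of outputs must scale for learning to be complete in the large-network limit.

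Section II collects preliminaries. Section III states the algorithm and the main theorem. Section IV gives the lower bounds, Section V treats a demand response model, and Section VI concludes.

¹ ***Notation:*** Boldface letters are vectors and matrices. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_\infty$ is the maximum norm, and $\mathbf 1$ is the all-ones vector. We write $s_+=\max\{s,0\}$, and $x_{m,n}$ for entry $m$ of $\mathbf x_n$.

## II. Preliminaries

We first define the coupling property that we need.

**Definition 1 (Spread matrix).** A symmetric $\mathbf B\in\mathbb R^{M\times M}$ is *$\rho$-spread* if, for all index sets $\mathcal I,\mathcal J$ of size at least $M^{2/3}$,

- (i) $\sum_{m\in\mathcal I}\sum_{j\in\mathcal J}B_{mj}^2\ge\rho|\mathcal I||\mathcal J|/M$;
- (ii) $\sum_{j\in\mathcal J}B_{mj}^2\ge\rho(|\mathcal J|/M)^3$ for every $m$. □

For example, $\mathbf B$ is $\rho$-spread if $B_{mj}^2\ge\rho/M$ for all $m,j$. Section V gives random examples.

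**Proposition 1 (Gaussian concentration [18]).** Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$ and let $F$ be $\nu$-Lipschitz. Then $\operatorname{Var}F(\mathbf g)\le\nu^2$ and $\mathbb E e^{s(F(\mathbf g)-\mathbb EF(\mathbf g))}\le e^{s^2\nu^2/2}$ for all $s$. □

**Proposition 2 (Maximal inequality [19]).** Let $N_n$ be a martingale started at zero, with $\mathbb E[e^{s(N_{n+1}-N_n)}\mid\mathcal F_n]\le e^{s^2\nu_n^2/2}$ for all $s$. If $\nu_n$ is $\mathcal F_n$-measurable and $\sum_n\nu_n^2\le\nu^2$ almost surely, then $\mathbb P[\max_n|N_n|\ge z]\le2e^{-z^2/(2\nu^2)}$. □

Our Lyapunov function is built from

$$\psi(r):=1-e^{-|r|^{6/5}},\qquad \Gamma(r,\xi):=\xi\,(r^2+\xi)^{-2/5},\qquad \Gamma(0,0):=0.$$

The function $\psi$ is $1$-Lipschitz and lies between $\frac12\min\{|r|^{6/5},1\}$ and $\min\{|r|^{6/5},1\}$. It satisfies $\psi(\kappa r)\ge\kappa^2\psi(r)$ for $\kappa\in[0,1]$. The function $\Gamma$ increases in $\xi\ge0$ and decreases in $|r|$.

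**Proposition 3 (Gain from noise).** For $g\sim\mathcal N(0,1)$,

$$\mathbb E\psi(r+\sqrt\xi\,g)\ge\psi(r)+\Gamma(r,\xi)/10-\xi .$$

*Proof.* The derivative $\psi'$ is absolutely continuous, and

$$\psi''(r)=\tfrac6{25}\big(|r|^{-4/5}-6|r|^{2/5}\big)e^{-|r|^{6/5}}\ge\tfrac6{25}|r|^{-4/5}-1.$$

The heat equation gives $\mathbb E\psi(r+\sqrt\xi g)-\psi(r)=\frac12\int_0^\xi\mathbb E\psi''(r+\sqrt s g)\,ds$. By Jensen's inequality, $\mathbb E|r+\sqrt s g|^{-4/5}\ge(r^2+\xi)^{-2/5}$ for $s\le\xi$. ∎

## III. Online Algorithm

The user costs are

$$u_m(x)=a_m+b_mx+h_mx^2/2.$$

The curvatures $h_m$ are known. The offsets $a_m$ and the slopes $b_m$, which determine the preferred setpoints, are unknown. Set

$$\mathbf H:=\operatorname{diag}(h_m)+\beta\mathbf G^\top\mathbf G,\qquad\mathbf B:=\mathbf H^{-1}.$$

Evaluations come in rounds. Round $n$ takes place at a point $\boldsymbol\chi_n$ and returns $z_{m,n}=u_m(\chi_{m,n})+\varpi_{m,n}$ for each user. Two initial rounds are recorded at $\boldsymbol\chi_1=-\mathbf 1$ and $\boldsymbol\chi_2=\mathbf 1=\mathbf x_0$. Afterwards, a round is collected at the current iterate after every $K$ successful updates. By time $t$ the number of rounds is

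$$n_t:=2+\lfloor\Omega_t/K\rfloor,\qquad\Omega_t:=\sum_{i=0}^{t-1}v_i.$$

Each user is learned separately, with prior $\mathcal N(b_m^0,\tau)$ on $b_m$ and a diffuse prior on $a_m$. This is GP regression with an affine kernel. With $\bar{\boldsymbol\chi}_n:=\frac1n\sum_{i\le n}\boldsymbol\chi_i$ and $\tilde z_{m,i}:=z_{m,i}-h_m\chi_{m,i}^2/2$, the posterior variance and mean of $b_m$ are given by

$$\frac1{V_{m,n}}=\frac1\tau+\sum_{i\le n}(\chi_{m,i}-\bar\chi_{m,n})^2,\qquad \frac{\hat b_{m,n}}{V_{m,n}}=\frac{b_m^0}\tau+\sum_{i\le n}(\chi_{m,i}-\bar\chi_{m,n})\tilde z_{m,i}.\tag{3}$$

The algorithm is (2) with $\nabla\hat U(\mathbf x)=\hat{\mathbf b}_{n_{t-1}}+\operatorname{diag}(h_m)\mathbf x$. We write $\hat{\mathbf x}_n$ for the minimizer of (1) with $\mathbf b$ replaced by $\hat{\mathbf b}_n$. Thus $\hat{\mathbf x}_n-\mathbf x_*=\mathbf B(\mathbf b-\hat{\mathbf b}_n)$.

### A. Assumptions

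**Assumption 1.** We have $\mu\mathbf I\preceq\mathbf H\preceq L\mathbf I$ with $\mu>0$, and $\alpha\in(0,2/L)$. With $\zeta:=\max\{|1-\alpha\mu|,|1-\alpha L|\}$, the integer $K\ge1$ satisfies $\zeta^K\le M^{-2}$.

**Assumption 2.** The variables $b_m\sim\mathcal N(b_m^0,\tau)$, $\varpi_{m,n}\sim\mathcal N(0,1)$, and $v_t\sim\operatorname{Bernoulli}(p)$ are mutually independent, with $\tau,p>0$. The offsets are arbitrary.

**Assumption 3.** The optimizer under the prior mean satisfies $\|\hat{\mathbf x}_1\|_\infty\le R_0$.

**Assumption 4.** The matrix $\mathbf B$ is $\rho$-spread for some $\rho>0$.

Assumption 1 allows $K$ of order $\log M$, in line with the infrequent evaluations of [1]. The unit noise variance and the points $\pm\mathbf 1$ only fix the units. Assumption 3 holds with $R_0=0$ if the origin is placed at the nominal optimizer.

Define $\kappa_n:=n/(n+1)$ and

$$\mathbf d_n:=\hat{\mathbf x}_n-\bar{\boldsymbol\chi}_n,\qquad\mathbf e_n:=\boldsymbol\chi_{n+1}-\hat{\mathbf x}_n,\qquad q_{m,n}:=V_{m,n}-V_{m,n+1}.$$

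**Lemma 1.** Under Assumptions 1–2, there is a filtration $\{\mathcal F_n\}$, independent of $\{v_t\}$, with the following properties. The point $\boldsymbol\chi_{n+1}$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, we have $\mathbf b\sim\mathcal N(\hat{\mathbf b}_n,\operatorname{diag}(V_{m,n}))$. Moreover,

$$\frac1{V_{m,n+1}}=\frac1{V_{m,n}}+\kappa_n(d_{m,n}+e_{m,n})^2,\tag{4}$$

$$\mathbf d_{n+1}=\kappa_n\mathbf d_n-\frac{\mathbf e_n}{n+1}+\mathbf B\operatorname{diag}(\sqrt{q_{m,n}})\,\mathbf g_n,\tag{5}$$

$$\mathbf e_n=(\mathbf I-\alpha\mathbf H)^K(\mathbf e_{n-1}+\hat{\mathbf x}_{n-1}-\hat{\mathbf x}_n)\quad(n\ge2),\tag{6}$$

where $\mathbf g_n\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathcal F_n$.

*Proof.* The contrast $\sqrt{\kappa_n}\,(\tilde z_{m,n+1}-\frac1n\sum_{i\le n}\tilde z_{m,i})$ equals $\sqrt{\kappa_n}(d_{m,n}+e_{m,n})b_m$ plus a noise term. These noise terms are orthonormal combinations of the $\varpi_{m,i}$, so they are i.i.d. standard normal. Let $\mathcal F_n$ be generated by the contrasts from the first $n$ rounds. Then (3) is Gaussian regression on these contrasts. This gives (4), and shows that $\hat{\mathbf b}_{n+1}-\hat{\mathbf b}_n$ is conditionally $\mathcal N(\mathbf 0,\operatorname{diag}(q_{m,n}))$. Equation (5) follows from $\bar{\boldsymbol\chi}_{n+1}-\bar{\boldsymbol\chi}_n=(\mathbf d_n+\mathbf e_n)/(n+1)$. Each successful update multiplies $\mathbf x_t-\hat{\mathbf x}_n$ by $\mathbf I-\alpha\mathbf H$, which gives (6). The $v_t$ affect only the timing of the rounds. ∎

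### B. Convergence Analysis

Let $\bar V_n:=\frac1M\sum_mV_{m,n}$. The following is our main result.

**Theorem 1.** *Let Assumptions 1–4 hold and put $\gamma=1/100$. There are $C$ and $M_0$, depending only on $(\mu,L,\tau,R_0,\rho)$, such that the following holds for all $M\ge M_0$.*

*1(i) For all $n,t\ge1$,*

$$\frac{\mathbb E\|\boldsymbol\chi_n-\mathbf x_*\|^2}M\le C\Big(\frac1{\sqrt n}+e^{-M^\gamma}\Big),\qquad\frac{\mathbb E\|\mathbf x_t-\mathbf x_*\|^2}M\le C\Big(\sqrt{\frac K{pt}}+e^{-M^\gamma}\Big).$$

*1(ii) With probability at least $1-e^{-M^\gamma}$, for every $t$ such that $n:=n_t\le\exp(\exp(M^\gamma))$,*

$$\frac{\|\mathbf x_t-\mathbf x_*\|^2}M\le\frac C{\sqrt n},\qquad\bar V_n\le\frac C{\sqrt n},\qquad\max_mV_{m,n}\le\frac{CM^{1/30}}{\sqrt n}.$$

*Proof.* See Appendix A. ∎

The gradient error $\hat b_{m,n}-b_m$ is conditionally Gaussian with scale $\sqrt{V_{m,n}}$. This scale is an input to the sub-Weibull analysis of [1]. Theorem 1 shows that the closed loop drives it down at rate $n^{-1/4}$, for every user.

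The intuition is as follows. For small $d_{m,n}$, (5) is approximately

$$d_{m,n+1}=d_{m,n}(1+B_{mm}V_{m,n}\,g)+\text{noise from the other users}.$$

Without the last term, and for small $V_{m,n}$, the random product tends to zero and learning stops. Its mean does not decay, however. A disturbance of size $\delta$ therefore restarts learning with probability of order $\delta$, although its energy is only $\delta^2$. In a network, learning at an average rate $Q$ sends disturbances of size $\sqrt Q$ to the users. Since $\sqrt Q\gg Q$ for small $Q$, the stalled state is unstable. The proof quantifies this effect through $\psi$.

## IV. Limits of Concurrent Learning

This section shows that the rate in Theorem 1 cannot be improved and that coupling is its cause. Define

$$\operatorname{Reg}_n:=\frac1M\sum_{i\le n}\mathbb E[f(\boldsymbol\chi_i)-f(\mathbf x_*)],\qquad\Delta:=\max_m\sum_{j\ne m}B_{mj}^2+M\zeta^{2K}.$$

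**Theorem 2.** *Let Assumptions 1–3 hold. There is $c>0$, depending only on $(\mu,L,\tau,R_0)$, such that:*

*2(i) If the offsets are independent standard normals, then every rule that chooses $\boldsymbol\chi_i$ from earlier evaluations and independent randomness has $\operatorname{Reg}_n\ge c\sqrt n$ for all $n$.*

*2(ii) Algorithm (2) has $\mathbb EV_{m,n}\ge c$ for every $m$, and $\mathbb E\|\boldsymbol\chi_n-\mathbf x_*\|^2\ge cM$, for all $n\le c\Delta^{-1/4}$.*

*Proof.* See Appendix B. ∎

Theorem 1(i) gives $\operatorname{Reg}_n\le C\sqrt n$ for $n\le e^{2M^\gamma}$. Over this horizon, deliberate exploration can therefore gain at most a constant factor.

Part 2(ii) is a version of the phenomenon in [2]. For decoupled users and exact minimization between rounds, $\Delta=0$ and the regret is linear.

## V. Application to Demand Response

In the example of [1], the inputs are power setpoints and the outputs are the powers at $\ell$ points of common coupling. As a model of generic sensitivities, let $\mathbf G\in\mathbb R^{\ell\times M}$, with $\ell\le M$, have i.i.d. $\mathcal N(0,1/M)$ entries. Take $h_m=h>0$. The matrix is drawn once and then held fixed.

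**Theorem 3.** *With probability tending to one as $M\to\infty$, we have $h\mathbf I\preceq\mathbf H\preceq(h+9\beta)\mathbf I$. Moreover:*

*3(i) If $\ell\ge\lambda M$ for a fixed $\lambda>0$, then $\mathbf B$ is $\rho$-spread with probability tending to one, where $\rho=\beta^2\lambda/(256(h+9\beta)^4)$.*

*3(ii) If $\ell/M\to0$ and $\zeta^K\le M^{-2}$, then $\Delta\to0$ in probability.*

*Proof.* See Appendix C. ∎

Together with Theorems 1 and 2, this gives a dichotomy when $M\to\infty$ first and $n\to\infty$ afterwards. If the number of outputs is proportional to $M$, the mean squared error per user vanishes at the optimal rate. If $\ell=o(M)$, it stays above a positive constant.

## VI. Conclusions

We showed that a feedback-based gradient method can learn user costs at the optimal rate without exploration or external excitation. The required excitation comes from the other users' learning, transmitted by the plant.

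The analysis covers unconstrained problems with known curvatures and Gaussian uncertainty. The threshold $M_0$ given by the proof is very large, and $\gamma$ is not optimized. We do not claim convergence as $t\to\infty$ for fixed $M$. Unknown curvatures and nonparametric kernels remain open.

## Appendix

### A. Proof of Theorem 1

The positive constants $c,C,c_i,C_i$ depend only on $(\mu,L,\tau,R_0,\rho)$. A large constant $A\ge\max\{44,\tau\}$ is fixed in Step 5, and $c_A,C_A$ may also depend on $A$. Throughout, $M$ is large in terms of these constants. We put $\Lambda:=M^{1/30}$, and $T$ always denotes a power of two.

Define

$$Q_n:=\bar V_n-\bar V_{n+1},\qquad q_n^{\max}:=\max_jq_{j,n},\qquad\sigma_{m,n}^2:=\sum_jB_{mj}^2q_{j,n}.$$

By (5), $\sigma_{m,n}^2$ is the conditional variance of $d_{m,n+1}$. Since $B_{mm}\ge1/L$ and $\sum_jB_{mj}^2\le\mu^{-2}$,

$$q_{m,n}\le L^2\sigma_{m,n}^2,\qquad\frac1M\sum_m\sigma_{m,n}^2\le\frac{Q_n}{\mu^2}.\tag{7}$$

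Let $\mathcal J_s:=\{j:q_{j,n}>s\}$. For $|\mathcal I|\ge M^{2/3}$, Definition 1(i) gives

$$\sum_{m\in\mathcal I}\sigma_{m,n}^2=\int_0^{q_n^{\max}}\sum_{\mathcal I\times\mathcal J_s}B_{mj}^2\,ds\ge\frac{\rho|\mathcal I|}M\int_0^{q_n^{\max}}\big(|\mathcal J_s|-M^{2/3}\big)\,ds .$$

Consequently, fewer than $M^{2/3}$ users violate

$$\sigma_{m,n}^2\ge\rho\,(Q_n-M^{-1/3}q_n^{\max})_+.\tag{8}$$

Call round $n$ *regular* if

$$\bar V_T\le AT^{-1/2},\qquad\max_mV_{m,T}\le\Lambda T^{-1/2}\tag{9}$$

for all $T\le n$, and

$$\|\hat{\mathbf x}_i-\hat{\mathbf x}_T\|^2\le3\mu^{-2}AMT^{-1/2},\qquad\|\hat{\mathbf x}_i-\hat{\mathbf x}_T\|_\infty\le\Lambda T^{-1/4}\tag{10}$$

whenever $T<i\le\min\{2T,n\}$. Regularity of round $n$ is an $\mathcal F_n$-event, and round 1 is regular. We will prove

$$\mathbb P[T\text{ is regular and }2T\text{ is not}]\le\exp(-c_A\Lambda^{2/5}).\tag{11}$$

**Step 1: Bounds along a regular trajectory.** Condition on $\mathcal F_T$, with $T$ regular. The martingale $\hat{\mathbf b}_i-\hat{\mathbf b}_T$ is closed by $\mathbf Z:=\mathbf b-\hat{\mathbf b}_T\sim\mathcal N(\mathbf 0,\operatorname{diag}(V_{m,T}))$. By (9) and the inequality $(1-s)^{-1/2}\le e^s$ on $[0,\frac12]$,

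$$\mathbb E\exp\big(\sqrt T\|\mathbf Z\|^2/(4\Lambda)\big)\le e^{AM/(2\Lambda)}.$$

Each entry of $\mathbf B\mathbf Z$ has variance at most $\mu^{-2}\Lambda T^{-1/2}$. Apply Doob's inequality to the corresponding exponential submartingales. Outside an event of probability

$$e^{-AM/(4\Lambda)}+2Me^{-\mu^2\Lambda/2},\tag{12}$$

the bounds (10) hold for $T<i\le2T$, and also with $\mathbf x_*$ in place of $\hat{\mathbf x}_i$. Since $V_{m,2}\le1/2$, this proves (11) for $T=1$.

Now let $n\ge2$ be regular. Summing (10) over dyadic blocks gives, for $i\le n$,

$$\|\hat{\mathbf x}_i-\hat{\mathbf x}_n\|\le C\sqrt{AM}\,i^{-1/4},\qquad\|\hat{\mathbf x}_i-\hat{\mathbf x}_n\|_\infty\le C\Lambda i^{-1/4}.$$

Since $\|\mathbf e_1\|\le(1+R_0)\sqrt M$, induction in (6) gives $\|\mathbf e_i\|\le i^{-1/4}/M$ for $2\le i\le n$. The two displayed bounds therefore also hold for $\boldsymbol\chi_i-\hat{\mathbf x}_n$, for all $i\le n+1$. In particular, $\|\mathbf d_n+\mathbf e_n\|_\infty\le C\Lambda n^{-1/4}$.

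By (4), $q_{m,n}\le V_{m,n}^2(d_{m,n}+e_{m,n})^2$. Also, the sum of squares in (3) can only increase if the sample mean is replaced by $\hat x_{m,n}$. Hence

$$\|\mathbf e_n\|\le\frac{n^{-1/4}}M,\qquad q_n^{\max}\le C\Lambda^4n^{-3/2},\qquad\frac1M\sum_m\frac1{V_{m,n+1}}\le C_0A\sqrt{n+1}.\tag{13}$$

We take $C_0\ge1$ large enough that the last bound also holds for $n=1$.

**Step 2: Drift of a potential.** Fix $T\ge2$. Let $D$ be the smallest power of two with $D\ge4C_0^2A^4$, and put

$$T_0:=\max\{2,T/D\},\qquad\theta_-:=\frac1{2C_0A\sqrt{2T}},\qquad\epsilon:=\frac{\Lambda^{-5}}T.$$

For a level $\theta\in[\theta_-,\min\{1,\Lambda/\sqrt T\}]$, define

$$\omega(V):=\min\{1,(2V/\theta-1)_+\},\qquad\phi_{m,n}:=\omega(V_{m,n})\,\psi\Big(\frac{d_{m,n}}{\sqrt\theta}\Big),\qquad\Psi_n:=\frac1M\sum_m\phi_{m,n}.$$

Thus $\Psi_n$ measures the excitation of the users whose variance is still above $\theta/2$. Let $n\in[T_0,2T)$ be regular. By (13),

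$$|e_{m,n}|/\sqrt\theta\le C_A/M,\qquad q_n^{\max}/\theta\le C_A\Lambda^4/T.\tag{14}$$

Write $r_m:=d_{m,n}/\sqrt\theta$, $\xi_m:=\sigma_{m,n}^2/\theta$, and $\omega_m^+:=\omega(V_{m,n+1})$. All three are $\mathcal F_n$-measurable. We claim that

$$\mathbb E[\phi_{m,n+1}\mid\mathcal F_n]\ge(\kappa_n^2+c_1\theta^2)\phi_{m,n}+c_1\omega_m^+\Gamma(r_m,\xi_m)-C_1\xi_m-\epsilon.\tag{15}$$

By (5) and Proposition 3, the left side is at least

$$\omega_m^+\big(\kappa_n^2\psi(r_m)+\Gamma(r_m,\xi_m)/10-\xi_m\big)-C_A/(MT).\tag{16}$$

By (4), $q_{m,n}=\kappa_nV^2s^2/(1+\kappa_nVs^2)$ with $V=V_{m,n}$ and $s=|d_{m,n}+e_{m,n}|$. This expression increases in $V$ and $s$, so

$$V_{m,n}\ge\theta/2,\quad|d_{m,n}|\ge2|e_{m,n}|\quad\Longrightarrow\quad q_{m,n}\ge c\theta^3\min\{r_m^2,1\}.\tag{17}$$

When (17) applies, (7) gives $\xi_m\ge c\theta^2\min\{r_m^2,1\}$. If $|r_m|\le1$, it follows that $\Gamma(r_m,\xi_m)\ge c\theta^2|r_m|^{6/5}$. If $|r_m|>1$, then $\xi_m\ge c\theta^2$. When $|d_{m,n}|<2|e_{m,n}|$, we instead have $\psi(r_m)\le C_A/M$. So in all cases,

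$$\theta^2\omega_m^+\psi(r_m)\le C\omega_m^+\Gamma(r_m,\xi_m)+C\xi_m+C_A\Lambda^2/(MT).$$

Since $\omega$ is $(2/\theta)$-Lipschitz, (7) also gives $\phi_{m,n}\le\omega_m^+\psi(r_m)+2L^2\xi_m$. These two bounds and (16) prove (15) for a small $c_1\le1$.

Averaging (15) and using (7), with $C_2:=C_1/\mu^2$, yields

$$\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\ge(\kappa_n^2+c_1\theta^2)\Psi_n+\frac{c_1}M\sum_m\omega_m^+\Gamma(r_m,\xi_m)-\frac{C_2Q_n}\theta-\epsilon.\tag{18}$$

Coupling reverses the sign of the term in $Q_n$ whenever $\Psi_n$ is small. Suppose that at least $\delta M$ users have $V_{m,n+1}\ge\theta$, where $\Lambda^{-11/10}\le\delta\le1$. We claim that

$$\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\ge\min\Big\{(\kappa_n^2+c_1\theta^2)\Psi_n+\frac{Q_n}\theta,\ 2\Psi_*\Big\}-2\epsilon,\qquad\Psi_*:=c_2\delta^{5/2}\le1.\tag{19}$$

Put $\xi:=(\rho/\theta)(Q_n-M^{-1/3}q_n^{\max})_+$. By (14), $Q_n/\theta\le\xi/\rho+C_A\Lambda^{-6}/T$. By (8), the set $\mathcal S$ of users with $V_{m,n+1}\ge\theta$ and $\xi_m\ge\xi$ has size at least $3\delta M/4$. Let $R:=(c_3\delta)^{5/4}$, with $c_3\le1$ small. There are three cases.

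- *Case $\xi\ge R^2$.* For $m\in\mathcal S$, the variable $d_{m,n+1}/\sqrt\theta$ is conditionally Gaussian with variance at least $R^2$. Its modulus exceeds $R/2$ with probability at least $1/2$. The left side of (19) is therefore at least $c\delta R^{6/5}$.

- *Case $\xi<R^2$ and $\Psi_n\ge\delta\psi(R)/4$.* We have $\kappa_n^2\ge4/9$ and $R^2=c_3\delta R^{6/5}$. Hence (18) gives the lower bound $\delta R^{6/5}(1/18-C_2c_3/\rho)-2\epsilon$.

- *Case $\xi<R^2$ and $\Psi_n<\delta\psi(R)/4$.* At least $\delta M/2$ users of $\mathcal S$ have $|r_m|\le R$. Therefore
$$\frac1M\sum_m\omega_m^+\Gamma(r_m,\xi_m)\ge\frac\delta2\,\xi\,(2R^2)^{-2/5}\ge\frac\xi{3c_3}.$$

Choose $c_3$ with $C_2c_3/\rho\le1/36$ and $c_1/(3c_3)\ge(C_2+1)/\rho$. The first two cases give the second entry of the minimum in (19), because $\delta R^{6/5}=c_3^{3/2}\delta^{5/2}$. The third case and (18) give the first entry.

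**Step 3: Passage to pathwise inequalities.** For $T_0\le n\le2T$, let

$$N_n:=\sum_{i=T_0}^{n-1}1_{\{i\text{ regular}\}}\big(\Psi_{i+1}-\mathbb E[\Psi_{i+1}\mid\mathcal F_i]\big),\qquad Y_n:=\Psi_n-N_n.$$

Given $\mathcal F_i$, the variable $\Psi_{i+1}$ is a function of $\mathbf g_i$ with squared Lipschitz constant at most $q_i^{\max}/(\mu^2M\theta)$. By (14), these constants sum to at most $C_A\Lambda^{-26}$ over regular rounds. Propositions 1 and 2 give

$$\max_n|N_n|\le\Lambda^{-10}\tag{20}$$

outside an event of probability $2e^{-c_A\Lambda^6}$.

In Steps 3–6 we now work on the event that $T$ is regular, that (10) holds up to $2T$, and that (20) holds at the $O(\log M)$ deterministic levels used in Steps 4 and 5. All rounds $n<2T$ are then regular, and $Y_{n+1}=\mathbb E[\Psi_{n+1}\mid\mathcal F_n]-N_n$.

Take any $\lambda_n\in[\kappa_n^2,\kappa_n^2+c_1\theta^2]$. Since $\Psi_n\ge0$ and $|(\lambda_n-1)N_n|\le\epsilon$, inequality (18) gives

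$$Y_{n+1}\ge\lambda_nY_n-C_2Q_n/\theta-3\epsilon.\tag{21}$$

If at least $\delta M$ users have $V_{m,2T}\ge\theta$, then (19) applies throughout $[T_0,2T)$, because variances decrease. As $\Psi_*\ge c_2\Lambda^{-11/4}\ge2\epsilon+\Lambda^{-10}$, we obtain

$$Y_{n+1}\ge\min\{\lambda_nY_n+Q_n/\theta-3\epsilon,\ \Psi_*\}.\tag{22}$$

**Step 4: Learning does not stop.** Take $\theta=\theta_-$. By (13) and Markov's inequality, at least half of the users have $V_{m,2T}\ge\theta_-$. Apply (22) with $\delta=1/2$ and $\lambda_n=\kappa_n^2$, multiply by $(n+1)^2$, and iterate from $T_0$. For $T\le n\le2T$ this gives

$$Y_n\ge\Big(\frac{T_0}{2T}\Big)^2\min\Big\{\Psi_{T_0}+\frac{\bar V_{T_0}-\bar V_T}{\theta_-},\ \Psi_*\Big\}-24\Lambda^{-5}.$$

We check that the minimum is at least $c$.

- If $T_0=T/D$, then (13) and Jensen's inequality give $\bar V_{T_0}\ge1/(C_0A\sqrt{T_0})\ge2A/\sqrt T$. Thus $\bar V_{T_0}-\bar V_T\ge A/\sqrt T\ge\theta_-$.
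- Otherwise $T_0=2$ and $\theta_-\ge c_A$. All the $V_{m,2}$ are equal and at least $\theta_-$. Each $d_{m,2}$ is Gaussian with variance at least $q_{m,1}/L^2\ge c$, so $\mathbb E\Psi_2\ge c$. The squared Lipschitz constant of $\Psi_2$ in $\mathbf g_1$ is at most $C_A/M$. Hence $\Psi_2\ge c/2$ outside an event of probability $e^{-c_AM}$, which we also discard.

Since $T_0/T\ge1/D$, we conclude that $\Psi_n\ge\eta:=cA^{-8}$ for $T\le n<2T$. At least $\eta M/2$ users then have $\phi_{m,n}\ge\eta/2$. Each of them has $V_{m,n}>\theta_-/2$ and $|r_m|\ge\eta/2$, so (14) and (17) give $q_{m,n}\ge c\theta_-^3\eta^2$. Using Definition 1(ii) for the second bound, we get

$$Q_n\ge cA^{-27}T^{-3/2},\qquad\min_m\sigma_{m,n}^2\ge c_AT^{-3/2}\qquad(T\le n<2T).\tag{23}$$

**Step 5: The average variance.** For $i\ge0$, set

$$\theta_i:=\frac{2^iA}{44\sqrt T},\qquad\delta_i:=2^{-11i/10}.$$

We show that fewer than $\delta_iM$ users have $V_{m,2T}\ge\theta_i$. If $\theta_i>\min\{1,\Lambda/\sqrt T\}$, there are no such users. Otherwise $2^i\le\Lambda$, so $\theta=\theta_i$ and $\delta=\delta_i$ are admissible in Step 2.

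Suppose that the claim fails, and put $k:=\theta^2T=4^i(A/44)^2\le\Lambda^2$. For large $A$ we have $1-\kappa_n^2\le2/T\le c_1\theta^2/2$ when $n\ge T$. We may therefore use $\lambda_n=\lambda:=1+c_1\theta^2/2$.

By (23), $Q_n/\theta\ge c_A/(\Lambda T)\ge6\epsilon$. Hence

$$Q_n/\theta-3\epsilon\ge(\lambda-1)s,\qquad s:=cA^{-27}k^{-3/2}.$$

Here $2\Lambda^{-10}\le s\le1$. Also $s\ge ck^{-15}$, because $A\le44\sqrt k$. Inequality (22) becomes

$$Y_{n+1}+s\ge\min\{\lambda(Y_n+s),\ \Psi_*+s\},\qquad\text{with }Y_T+s\ge s/2.$$

For large $A$, and uniformly in $i$, we have $\lambda^{T/2}s/2\ge c\,e^{c_1k/8}k^{-15}\ge2$. Thus $Y_n\ge\Psi_*$ for $3T/2\le n\le2T$.

Sum (21) over $3T/2\le n<2T$. Since $\omega(V)\le V/\theta$, we have $Y_{2T}\le\bar V_T/\theta+\Lambda^{-10}$. The sum of the $Q_n$ is at most $\bar V_T$. Therefore

$$\tfrac14c_1c_2\,k\,\delta_i^{5/2}\le(C_2+1)\bar V_T/\theta+2\Lambda^{-5}\le C2^{-i}.$$

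The left side equals $cA^22^{-3i/4}$. Neither $c$ nor $C$ depends on $A$. We now fix $A$ large enough for the requirements above and for this inequality to fail for every $i$. This proves the claim, and so

$$\bar V_{2T}\le\theta_0+\sum_{i\ge0}\theta_{i+1}\delta_i\le31\,\theta_0\le A/\sqrt{2T}.$$

**Step 6: The largest variance.** Take $\theta=\Lambda/\sqrt{2T}$. We may assume $\theta\le1$, since otherwise $V_{m,2T}\le\theta$ trivially. Fix $m$ and suppose that $V_{m,2T}>\theta$. Then $\omega(V_{m,n})=1$ on $[T,2T]$.

By (23), $\xi_m\ge\theta^2r_0^2$ with $r_0^2:=c_A\Lambda^{-3}\le1$. Treating $|r_m|\ge r_0$ and $|r_m|<r_0$ separately gives

$$\tfrac12\theta^2\psi(r_m)+\Gamma(r_m,\xi_m)\ge c\theta^2r_0^{6/5}=c_A\Lambda^{1/5}/T.$$

On the other hand, (9) gives

$$\sum_{n=T}^{2T-1}\frac{\sigma_{m,n}^2}\theta\le\frac1\theta\sum_jB_{mj}^2V_{j,T}\le\frac{\sqrt2}{\mu^2}.\tag{24}$$

Again $1-\kappa_n^2\le c_1\theta^2/2$. By (15), the conditional drifts of $\phi_{m,n}$ over the block therefore sum to at least $c_A\Lambda^{1/5}-C$. As $0\le\phi_{m,n}\le1$, the martingale

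$$\sum_{n=T}^{2T-1}1_{\{n\text{ regular}\}}\big(\phi_{m,n+1}-\mathbb E[\phi_{m,n+1}\mid\mathcal F_n]\big)$$

must be at most $-c_A\Lambda^{1/5}$. Its increments have squared Lipschitz constants at most $1_{\{n\text{ regular}\}}\sigma_{m,n}^2/\theta$, whose sum is bounded by (24). By Propositions 1 and 2, this event has probability at most $2e^{-c_A\Lambda^{2/5}}$.

A union bound over the users and the discarded events proves (11).

**Step 7: Conclusion.** There are at most $2e^{M^\gamma}$ powers of two up to $n^*:=\exp(\exp(M^\gamma))$, and $\Lambda^{2/5}=M^{1/75}$. By (11) and (12), with probability at least $1-e^{-M^\gamma}$, all rounds up to $n^*$ are regular and (10) holds with $\mathbf x_*$ for all $T\le n^*$.

On this event, (9) gives the variance bounds in 1(ii). Step 1 bounds both $\|\hat{\mathbf x}_n-\mathbf x_*\|$ and $\|\boldsymbol\chi_n-\hat{\mathbf x}_n\|$ by $C_A\sqrt M\,n^{-1/4}$. For $n=n_t$ we have $\|\mathbf x_t-\hat{\mathbf x}_n\|\le\|\boldsymbol\chi_n-\hat{\mathbf x}_n\|$. This proves 1(ii).

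Since $\bar V_n\le\tau$ is nonincreasing, we get $\mathbb E\bar V_n\le C_A(n^{-1/2}+e^{-M^\gamma})$ for all $n$. Also $\mathbb E\|\hat{\mathbf x}_n-\mathbf x_*\|^2\le\mu^{-2}M\,\mathbb E\bar V_n$. By (6),

$$\|\boldsymbol\chi_{n+1}-\mathbf x_*\|\le M^{-2}\|\boldsymbol\chi_n-\mathbf x_*\|+2\|\hat{\mathbf x}_n-\mathbf x_*\|\qquad(n\ge2),$$

and induction gives the first bound in 1(i). For the second, use $\|\mathbf x_t-\mathbf x_*\|\le\|\boldsymbol\chi_n-\mathbf x_*\|+2\|\hat{\mathbf x}_n-\mathbf x_*\|$ with $n=n_t$. The index $n_t\ge(\Omega_t+1)/K$ is independent of $\mathbf b$ and of the round-indexed process. Finally, $\mathbb E[1/(\Omega_t+1)]\le1/(pt)$, so $\mathbb E\,n_t^{-1/2}\le\sqrt{K/(pt)}$. ∎

### B. Proof of Theorem 2

*Part 2(i).* Given the first $i$ rounds, the posterior of $b_m$ is Gaussian with precision

$$\frac1\tau+\min_x\Big\{x^2+\sum_{j\le i}(\chi_{m,j}-x)^2\Big\}.$$

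Bound the minimum by its value at the $m$th entry of $\mathbf x_*$. Put $S_n:=\frac1M\sum_{i\le n}\mathbb E\|\boldsymbol\chi_i-\mathbf x_*\|^2$. For $i\le n$, the expected precision, averaged over users, is then at most $C+S_n$.

The error $\mathbb E\|\boldsymbol\chi_i-\mathbf x_*\|^2$ is at least $L^{-2}$ times the expected total posterior variance before round $i$. Jensen's inequality gives $S_n\ge n/(L^2(C+S_n))$, so $S_n\ge c\sqrt n$. Finally, $\operatorname{Reg}_n\ge\mu S_n/2$.

*Part 2(ii).* We may assume that $\Delta$ is small, since otherwise a small $c$ makes the range of $n$ empty. Then (6) gives $\mathbb E\|\mathbf e_n\|^2\le C\Delta$ for $n\ge2$. Fix a user and drop its index. Since $q_n=\kappa_nV_nV_{n+1}(d_n+e_n)^2$, equation (5) reads

$$d_{n+1}=\kappa_nd_n(1+s_ng_n')+o_n,\qquad s_n:=B_{mm}\sqrt{V_nV_{n+1}/\kappa_n}.$$

Here $g_n'$ is conditionally standard normal and $\mathbb Eo_n^2\le C\Delta$. By Taylor expansion, there is $s_0>0$ such that $\mathbb E|1+sg|^{1/2}\le1-s^2/16$ for $0\le s\le s_0$.

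For $\eta\in(0,1]$, let $\mathcal E:=\{c\le V_3\le\mu s_0/2,\ |d_3|\le\eta\}$. We have $\mathbb P[\mathcal E]\ge c\eta$. Indeed, $d_2$ is Gaussian with bounded mean and variance in $[c,C]$. With probability at least $c$, it lies in a fixed unit interval far from zero while $|e_2|\le1$. This gives the bounds on $V_3$. On that event, $d_3$ is again conditionally Gaussian with bounded mean and variance in $[c,C]$.

Let $\nu$ be the first $n\ge3$ with $V_{n+1}<V_3/2$, which is a stopping time. On $\mathcal E$ we have $s_n\in[c,s_0]$ for $3\le n<\nu$. Hence $W_n:=\mathbb E[|d_n|^{1/2}1_{\mathcal E\cap\{n\le\nu\}}]$ satisfies

$$W_{n+1}\le(1-c)W_n+C\Delta^{1/4}.$$

If $\nu\le n$, then (4) gives $\sum_{i=3}^\nu(d_i+e_i)^2\ge1/V_3\ge1$, and so $\sum_{i=3}^\nu(|d_i|^{1/2}+|e_i|^{1/2})\ge1$. Therefore

$$\mathbb P[\mathcal E,\ \nu\le n]\le C\sqrt\eta\,\mathbb P[\mathcal E]+Cn\Delta^{1/4}.$$

For a small fixed $\eta$ and $n\le c\Delta^{-1/4}$, this is at most $\mathbb P[\mathcal E]/2$. Thus $\mathbb EV_n\ge c$. The remaining claim follows from $\mathbb E\|\boldsymbol\chi_n-\mathbf x_*\|^2\ge L^{-2}\sum_m\mathbb EV_{m,n}$. ∎

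### C. Proof of Theorem 3

We have $\|\mathbf G\|\le3$ with probability $1-e^{-cM}$ [20]. This gives the bounds on $\mathbf H$, with $L:=h+9\beta$.

*Part 3(i).* Constants here depend on $(h,\beta,\lambda)$. Let $\mathbf G_m$ be column $m$ of $\mathbf G$. Let $\mathbf k_m$ and $\mathbf j_m$ be column $m$ of $\mathbf B$ and of $\mathbf H$, with the diagonal entry removed. Let $\mathbf H'$ be $\mathbf H$ without row and column $m$. From $\mathbf H\mathbf B=\mathbf I$ we get $\mathbf H'\mathbf k_m=-B_{mm}\mathbf j_m$, so $\|\mathbf k_m\|\ge\|\mathbf j_m\|/L^2$.

Given $\mathbf G_m$, the entries of $\mathbf j_m$ are i.i.d. $\mathcal N(0,\beta^2\|\mathbf G_m\|^2/M)$. Chi-square bounds show that, with probability $1-e^{-cM}$,

$$\|\mathbf k_m\|^2\ge\rho_0:=\beta^2\lambda/(4L^4)\quad\text{for all }m.$$

The law of $\mathbf B$ is invariant under orthogonal conjugation. Hence $\mathbf k_m/\|\mathbf k_m\|$ has the law of $\mathbf g/\|\mathbf g\|$, with $\mathbf g$ standard normal in $\mathbb R^{M-1}$. Fix an integer $\delta M\ge M^{2/3}$. We have $\mathbb P[|g_j|\le\delta/4]\le\delta/5$. So with probability $1-e^{-c\delta M}$, at most $2\delta M/5$ entries are this small and $\|\mathbf g\|^2\le2M$. Every set $\mathcal J$ of size $\delta M$ then contains at least $\delta M/2$ indices $j\ne m$ with $|g_j|>\delta/4$. This gives $\sum_{j\in\mathcal J}B_{mj}^2\ge\rho_0\delta^3/64$. A union bound over $m$ and $|\mathcal J|$ proves Definition 1(ii).

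For Definition 1(i), let $F$ be the Frobenius norm of the $\mathcal I\times\mathcal J$ block of $\mathbf B$. By symmetry, $\mathbb EB_{mj}^2\ge\rho_0/(2M)$ for $j\ne m$. Hence

$$\mathbb EF^2\ge S^2:=\rho_0|\mathcal I||\mathcal J|/(4M).$$

We have $d\mathbf B=-\beta\mathbf B(d\mathbf G^\top\mathbf G+\mathbf G^\top d\mathbf G)\mathbf B$ and $\|\mathbf G\mathbf B\|\le1/(2\sqrt{h\beta})$. Thus $F$ is $\sqrt\beta\,h^{-3/2}$-Lipschitz in $\mathbf G$ for the Frobenius norm. Proposition 1 gives $\operatorname{Var}F\le C/M$, so $\mathbb EF\ge S/2$. It also gives

$$\mathbb P[F\le S/4]\le e^{-cMS^2}\le e^{-cM^{4/3}}.$$

A union bound over at most $4^M$ pairs of sets completes the proof, with $\rho=\rho_0/64$.

*Part 3(ii).* The matrix $\mathbf E:=\mathbf I/h-\mathbf B$ satisfies $\mathbf 0\preceq\mathbf E\preceq\mathbf I/h$ and $\mathbf E\preceq\beta\mathbf G^\top\mathbf G/h^2$. Therefore

$$\sum_{j\ne m}B_{mj}^2\le(\mathbf E^2)_{mm}\le\beta\|\mathbf G_m\|^2/h^3.$$

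With probability tending to one, $\max_m\|\mathbf G_m\|^2\le C(\ell+\log M)/M$, which tends to zero. Also $M\zeta^{2K}\le M^{-3}$. Hence $\Delta\to0$ in probability. ∎
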